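\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\par\medskip}

\begin{document}

\begin{center}
{\bfseries\Large Comparison and equality of generalized $\psi$-estimators\\[1mm] in arbitrary dimension}
\end{center}
\begin{center}
Claude\\
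Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy and P\'ales characterized when one generalized $\psi$-estimator is at most another on every sample. They assumed that the parameter is real and that one of the estimators is a root of its estimating equation. We remove both restrictions. For parameters of dimensions $a$ and $b$, comparison is decided by the samples with at most $a+b$ distinct values. In dimension $d$, equality is decided by the samples with at most $d+1$ distinct values. Both numbers are optimal. Apart from the existence of the estimators, we need only a boundedness condition, which is automatic in dimension one and whenever the weighted estimators exist. We also give necessary and sufficient pointwise conditions for comparison, both for continuous estimating functions with nuisance parameters and for arbitrary generalized $\psi$-estimators of a real parameter. As an application, we obtain a sharp bound for the maximum likelihood estimator of the logistic scale.
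\end{abstract}

\tableofcontents

\section{Introduction}

We study when one $\psi$-estimator stays below another, or coincides with it, whatever the data are. Huber's $\psi$-estimator \cite{Hub} based on $x_1,\dots,x_n$ is a root of $t\mapsto\sum_{i=1}^n\psi(x_i,t)$. For a real parameter, Barczy and P\'ales \cite{BPex} replaced the root by the point where this sum turns from positive to negative. The resulting generalized $\psi$-estimator need not be a root.

The main theorem of Barczy and P\'ales \cite[Theorem 3.1]{BPcomp} (we use the numbering of the arXiv version) concerns two such estimators, generated by $\psi$ and $\varphi$. It states that the following are equivalent.
\begin{enumerate}[(I)]
\item The first estimator is at most the second on all samples.
\item This holds on all samples with at most two distinct values.
\item This holds for single observations, and $\psi(x,t)\varphi(y,t)\leq\psi(y,t)\varphi(x,t)$ whenever $\varphi(x,t)<0<\varphi(y,t)$.
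\item This holds for single observations, and, whenever $\varphi(\cdot,t)$ takes both signs, there is $p(t)\geq0$ with $\psi(\cdot,t)\leq p(t)\varphi(\cdot,t)$.
\end{enumerate}
The theorem assumes that the second estimator is always a root and that the first is a root for single observations. Moreover, the parameter is real, so all other parameters of a model have to be known.

Our main result, Theorem \ref{Thm_main}, extends the equivalence of (I) and (II) to parameters of arbitrary dimensions $a$ and $b$, and to arbitrary closed convex relations between the two estimators. Neither continuity nor the existence of roots is assumed. For comparison, the number two in (II) becomes $a+b$. For equality in dimension $d$, it becomes $d+1$. Proposition \ref{Pro_sharp} shows that neither number can be lowered, and Theorem \ref{Thm_nonlin} treats nonlinear inequalities.

Conditions (III) and (IV) are extended in two directions. Theorem \ref{Thm_mult} allows any number of nuisance parameters when $\psi$ and $\varphi$ are continuous in the parameter. Theorem \ref{Thm_real} solves the problem for a real parameter with no hypothesis beyond the existence of the estimators. In that generality (III) and (IV) must be modified, see Example \ref{Ex_fail}. Section \ref{Sec_hist} discusses earlier work, and Example \ref{Ex_log} gives a statistical application.

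We now fix the notation and collect some basic properties. Throughout, $X$ is a nonempty set, $\Theta\subseteq\RR^a$ and $\Xi\subseteq\RR^b$ are nonempty open sets, and
\[
 \psi:X\times\Theta\to\RR^a,\qquad \varphi:X\times\Xi\to\RR^b .
\]
Norms and inner products are Euclidean, $e_1$ is the first unit vector, and $f^{(j)}$ is the $j$th coordinate of a function $f$. The dimension of a convex set is that of its affine hull.

A \emph{weighted sample} is a nonzero function $\lambda:X\to[0,\infty)$ with finite support. It is \emph{$k$-valued} if its support has at most $k$ elements. A \emph{sample} is an integer-valued weighted sample; thus $(x_1,\dots,x_n)$ is identified with its multiplicity function. We write $\bone_Y$ for the indicator of $Y\subseteq X$ and put
\[
 \psi_\lambda(t):=\sum_{x\in X}\lambda(x)\psi(x,t).
\]
The subscript $\lambda$ has the same meaning for other functions of $x$.

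\begin{Def}\label{Def_sign}
A point $\vt\in\Theta$ is a \emph{point of sign change} for $f:\Theta\to\RR^a$ if
\begin{equation}\label{sign}
 \ip{f(t)}{\vt-t}>0\qquad\text{for all } t\in\Theta\setminus\{\vt\}.
\end{equation}
\end{Def}

For $a=1$, this is the notion used in \cite{BPex,BPcomp}. In general, it is a strict form of the variational inequality named after Minty \cite{Min}. For instance, the unique maximizer of a differentiable concave function is a point of sign change for its gradient.

\begin{Lem}\label{Lem_basic}
Let $\vt$ be a point of sign change for $f:\Theta\to\RR^a$.
\begin{enumerate}[(i)]
\item The point $\vt$ is the only $u\in\RR^a$ such that $\ip{f(t)}{u-t}\geq0$ for all $t\in\Theta$. In particular, it is the only point of sign change.
\item The function $f$ has no zero in $\Theta\setminus\{\vt\}$. If $f$ is continuous, then $f(\vt)=0$.
\item If $f_k\to f$ pointwise and $\vt_k$ is a point of sign change for $f_k$, then $\vt_k\to\vt$.
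\end{enumerate}
\end{Lem}

\begin{proof}
By \eqref{sign}, we have
\begin{equation}\label{ray}
 \ip{f(\vt+\varepsilon v)}{v}<0\qquad\text{if } v\neq0,\ \varepsilon>0,\ \vt+\varepsilon v\in\Theta.
\end{equation}
(i). Clearly $u=\vt$ satisfies the inequalities. If $u\neq\vt$, take $t:=\vt+\varepsilon(u-\vt)$ with small $\varepsilon\in(0,1)$. Then $u-t=(1-\varepsilon)(u-\vt)$, so $\ip{f(t)}{u-t}<0$ by \eqref{ray}.

(ii). The first claim is immediate. If $f$ is continuous, then letting $\varepsilon\downarrow0$ in \eqref{ray} gives $\ip{f(\vt)}{v}\leq0$ for all $v$.

(iii). Suppose not. Then there is $\varepsilon>0$ such that $\Theta$ contains the closed $\varepsilon$-ball around $\vt$ and $r_k:=\|\vt_k-\vt\|\geq2\varepsilon$ along a subsequence. We may assume that $(\vt_k-\vt)/r_k\to v$ and $\varepsilon/r_k\to\kappa\leq1/2$. For $t:=\vt+\varepsilon v$, we obtain the contradiction
\[
 0\leq r_k^{-1}\ip{f_k(t)}{\vt_k-t}\to(1-\kappa)\ip{f(t)}{v}<0 .
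\]
\end{proof}

\begin{Def}
If $\psi_\lambda$ has a point of sign change, we denote it by $\vt_\psi(\lambda)$ and call it the \emph{generalized $\psi$-estimator} based on $\lambda$. We abbreviate $\vt_\psi(\bone_{\{x\}})$ to $\vt_\psi(x)$. We say that $\psi$ has the property
\begin{itemize}
\item $[T]$ if $\vt_\psi(\lambda)$ exists for every sample $\lambda$;
\item $[W]$ if $\vt_\psi(\lambda)$ exists for every weighted sample $\lambda$;
\item $[Z]$ if it has $[T]$ and $\psi_\lambda(\vt_\psi(\lambda))=0$ for every sample $\lambda$;
\item $[B]$ if it has $[T]$ and, for each finite $Y\subseteq X$, the map $\vt_\psi$ is bounded on the samples supported in $Y$;
\item $[C]$ if $\psi(x,\cdot)$ is continuous for every $x\in X$.
\end{itemize}
\end{Def}

Multiplying $\lambda$ by a positive number does not change $\vt_\psi(\lambda)$. Hence, under $[T]$, the estimator exists for all rational weights. The next lemma shows that $[B]$ is a mild requirement.

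\begin{Lem}\label{Lem_B}
Each of the following conditions implies that $\psi$ has the property $[B]$.
\begin{enumerate}[(i)]
\item $\psi$ has $[T]$, and either $a=1$ or $\Theta$ is bounded.
\item $\psi$ has $[W]$.
\item $\Theta=\RR^a$, the vector $-\psi(x,t)$ is a subgradient at $t$ of a convex function $\varrho(x,\cdot):\RR^a\to\RR$, and $\varrho_\lambda$ has a unique minimizer for every sample $\lambda$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i). The case of a bounded $\Theta$ is trivial. Let $a=1$, and let the sample $\lambda$ have support $Y$. All terms of $\psi_\lambda$ are positive to the left of $\min_Y\vt_\psi$ and negative to the right of $\max_Y\vt_\psi$. This gives the mean-type property observed in \cite[Proposition 1.4]{BPcomp}:
\begin{equation}\label{mean}
 \min_{x\in Y}\vt_\psi(x)\leq\vt_\psi(\lambda)\leq\max_{x\in Y}\vt_\psi(x).
\end{equation}

(ii). By Lemma \ref{Lem_basic}(iii), $\vt_\psi$ is continuous on the compact set of weights that are supported in a given finite set and have sum one.

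(iii). Let $\vt$ minimize $\varrho_\lambda$. Then $\ip{\psi_\lambda(t)}{\vt-t}\geq\varrho_\lambda(t)-\varrho_\lambda(\vt)>0$ for $t\neq\vt$, so $\vt=\vt_\psi(\lambda)$. Since $\varrho_\lambda(\vt)\leq\varrho_\lambda(0)$, we have $\varrho(x,\vt)\leq\varrho(x,0)$ for some $x$ in the support of $\lambda$. The sublevel sets of $\varrho(x,\cdot)$ are bounded, because this convex function has a unique minimizer.
\end{proof}

\section{Historical notes about the comparison of means and estimators}\label{Sec_hist}

Pointwise conditions such as (III) and (IV) come from the theory of deviation means, see Dar\'oczy \cite{Dar} and Dar\'oczy and P\'ales \cite{DarPal}. P\'ales \cite{Pal} characterized inequalities between several scalar quasideviation means by multiplier conditions. Theorem \ref{Thm_mult} belongs to this line of thought.

After \cite{BPcomp}, Barczy and P\'ales \cite[Corollary 2.4]{BPdet} proved that two-valued samples determine an estimator of a real parameter. There $[Z]$ is not needed, but the estimator must exist for all two-valued weighted samples. The same paper reduces inequalities given by so-called comparative functions to two-valued samples. Bajraktarevi\'c-type estimators are treated in \cite{BPbaj}.

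P\'ales and Pasteczka \cite[Theorem 3.5]{PalPas} solved the comparison problem for $\psi(x,t)=f(x)-f(t)$ with a strictly increasing, possibly discontinuous $f$. See also Kiss and Pasteczka \cite{KisPas} on the equality of these means. The use of one-sided limits in \cite[Lemma 2.2]{PalPas} is the model for Lemma \ref{Lem_plus}. In their setting, one countable set contains the discontinuities of all the functions $\psi(x,\cdot)$, which is not so in ours.

All these results concern real parameters. Vector-valued deviation means were defined through variational inequalities by Kiss and P\'ales \cite{KisPal}. Dimitriadis, Fissler and Ziegel \cite{DFZ} showed that, under regularity conditions, two identification functions of the same vector-valued functional differ by a matrix factor. This is a counterpart of (IV) for equality.

Suppose that all weighted estimators exist and are roots. Then the standard Carath\'eodory argument for moment problems (see, e.g., Winkler \cite{Win}) reduces comparison to $a+b+1$ values and equality to $d+1$ values. The first bound is not optimal, and the argument has no equation to work with when the estimators are not roots. We use instead the convexity of level sets, a property familiar from elicitation theory (Osband \cite{Osb}), together with the Borsuk--Ulam theorem.

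\section{Comparison and equality of vector-valued generalized $\psi$-estimators}

The Borsuk--Ulam theorem \cite[Theorem 2.1.1]{Mat} states that, if $k\geq m$, then every continuous map from the $k$-dimensional sphere $S^k$ to $\RR^m$ takes equal values at some pair of antipodal points. We need its well-known set-valued form.

\begin{Lem}\label{Lem_BU}
Let $k\geq m\geq0$, and let $\Phi$ assign a nonempty convex subset of $\RR^m$ to each $v\in S^k$. Suppose that the graph of $\Phi$ is compact and that $\Phi(-v)=-\Phi(v)$ for all $v$. Then $0\in\Phi(v)$ for some $v$.
\end{Lem}

\begin{proof}
Suppose not. Then, for each $v$, there is a vector whose inner product with every element of $\Phi(v)$ is positive. As the graph is compact, the same vector works in a neighbourhood of $v$. A partition of unity gives a continuous $y:S^k\to\RR^m$ with $\ip{y(v)}{u}>0$ for all $v$ and all $u\in\Phi(v)$. Choose $v$ with $y(v)=y(-v)$, and let $u\in\Phi(v)$. Since $-u\in\Phi(-v)$, both $\ip{y(v)}{u}$ and $\ip{y(v)}{-u}$ are positive, which is impossible.
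\end{proof}

Let $\Delta:=\{\lambda\in[0,1]^n:\sum_i\lambda_i=1\}$, and let $\partial\Delta$ be the set of its points having a zero coordinate. For $G\subseteq\Delta\times\RR^m$, put $G(\lambda):=\{u:(\lambda,u)\in G\}$. The following lemma is the key step.

\begin{Lem}\label{Lem_chord}
Let $G\subseteq\Delta\times\RR^m$ be compact. Suppose that $G(\lambda)$ is nonempty and convex for each $\lambda\in\Delta$, and that $\{\lambda:u\in G(\lambda)\}$ is convex for each $u\in\RR^m$. Let $K\subseteq\RR^m$ be a nonempty closed convex set that meets $G(\nu)$ for every $\nu\in\partial\Delta$, and assume that
\[
 n>\min(m,\dim K+1).
\]
If $\mu\in\Delta\setminus\partial\Delta$ and $G(\mu)=\{z\}$, then $z\in K$.
\end{Lem}

\begin{proof}
Suppose that $z\notin K$. Let $S$ be the unit sphere of $L:=\{v\in\RR^n:\sum_iv_i=0\}$; it has dimension $n-2$. For $v\in S$, put
\[
 \nu(v):=\mu+\frac{v}{\max_i(-v_i/\mu_i)}\in\partial\Delta,\qquad
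 \Gamma(v):=G(\nu(v))\cap K .
\]
The map $\nu$ is continuous, so $\Gamma$ has a compact graph. Its values are nonempty and convex. We claim that
\begin{equation}\label{disjoint}
 \Gamma(v)\cap G(\lambda)=\emptyset\qquad\text{for every $\lambda$ on the segment }[\nu(-v),\mu].
\end{equation}
Indeed, $\mu$ lies on the segment $[\nu(v),\lambda]$. A common element of $\Gamma(v)$ and $G(\lambda)$ would therefore belong to $G(\mu)\cap K$, which is empty.

First, let $n-2\geq\dim K$. The odd map $v\mapsto\Gamma(v)-\Gamma(-v)$ takes its values in the linear span of $K-K$, whose dimension is $\dim K$. By \eqref{disjoint}, none of its values contains $0$. This contradicts Lemma \ref{Lem_BU}.

Next, let $n-1\geq m$. Choose $e\in\RR^m$ such that $\ip{e}{u-z}>0$ for all $u\in K$. For $v\in S$, define
\begin{equation}\label{Phi}
 \Phi(v,\tau):=\begin{cases}
 \Gamma(v)-\Gamma(-v) & \text{if } 0\leq\tau<1,\\
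 \Gamma(v)-G\big((2-\tau)\nu(-v)+(\tau-1)\mu\big) & \text{if } 1\leq\tau\leq2,\\
 (3-\tau)(\Gamma(v)-z)+(\tau-2)e & \text{if } 2\leq\tau\leq3.
 \end{cases}
\end{equation}
The last two lines agree at $\tau=2$. At $\tau=1$, the set in the second line contains the set in the first. Hence the graph of $\Phi$ is the union of three compact sets. The values are nonempty and convex, and they do not contain $0$. For $\tau\leq2$ this follows from \eqref{disjoint}, and for $\tau\geq2$ every element has a positive inner product with $e$.

Extend $\Phi$ to $S\times[-3,3]$ by $\Phi(v,\tau):=-\Phi(-v,-\tau)$, which is consistent at $\tau=0$. Since $\Phi(v,\pm3)=\{\pm e\}$ does not depend on $v$, the set $\Phi(v,\tau)$ depends only on the point
\[
 \big(\cos(\pi\tau/6)\,v,\ \sin(\pi\tau/6)\big)
\]
of the unit sphere of $L\times\RR$. We have obtained an odd map on an $(n-1)$-dimensional sphere, with compact graph, whose values are nonempty convex subsets of $\RR^m\setminus\{0\}$. This again contradicts Lemma \ref{Lem_BU}.
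\end{proof}

We can now prove the main result.

\begin{Thm}\label{Thm_main}
Let $\psi$ and $\varphi$ have the property $[B]$, let $K\subseteq\RR^{a+b}$ be nonempty, closed and convex, and put
\[
 N:=\min(a+b,\ \dim K+1).
\]
Then the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $(\vt_\psi(\lambda),\vt_\varphi(\lambda))\in K$ for every sample $\lambda$.
\item $(\vt_\psi(\lambda),\vt_\varphi(\lambda))\in K$ for every $N$-valued sample $\lambda$.
\end{enumerate}
\end{Thm}

\begin{proof}
Only (ii)$\Rightarrow$(i) needs proof. Put $F:=(\vt_\psi,\vt_\varphi)$. We use induction on the size $n$ of the support. Let $n>N$, and suppose that $F(\lambda)\in K$ for all $(n-1)$-valued samples $\lambda$. Take a sample whose support $Y$ has $n$ elements, and identify $\Delta$ with the weights on $Y$ having sum one. After normalization, the sample is a rational point $\mu\in\Delta\setminus\partial\Delta$.

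By $[B]$, some closed ball $U\subseteq\RR^{a+b}$ contains $F(\lambda)$ for all rational $\lambda\in\Delta$. Let $G$ be the set of all $(\lambda,(u,u'))\in\Delta\times U$ such that
\begin{equation}\label{G}
 \ip{\psi_\lambda(s)}{u-s}\geq0\quad(s\in\Theta),\qquad
 \ip{\varphi_\lambda(t)}{u'-t}\geq0\quad(t\in\Xi).
\end{equation}
For fixed $s$ and $t$, the left-hand sides are linear in $\lambda$ and affine in $(u,u')$. Hence $G$ is compact, and its sections in both directions are convex.

By Lemma \ref{Lem_basic}(i), $G(\lambda)=\{F(\lambda)\}$ for rational $\lambda$. The rational points are dense in $\Delta$ and $G$ is compact, so $G(\lambda)\neq\emptyset$ for all $\lambda\in\Delta$. By the induction hypothesis, $G(\nu)$ meets $K$ for every rational $\nu\in\partial\Delta$. Density, compactness and the closedness of $K$ extend this to every $\nu\in\partial\Delta$. Lemma \ref{Lem_chord} with $m=a+b$ now gives $F(\mu)\in K$.
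\end{proof}

Taking for $K$ a half-space, an intersection of half-spaces, or the diagonal of $\RR^d\times\RR^d$, we obtain the following.

\begin{Cor}\label{Cor_main}
Let $\psi$ and $\varphi$ have the property $[B]$.
\begin{enumerate}[(i)]
\item If $\vt^{(1)}_\psi\leq\vt^{(1)}_\varphi$ on all $(a+b)$-valued samples, then this holds on all samples.
\item If $a=b=d$ and $\vt_\psi\leq\vt_\varphi$ coordinatewise on all $2d$-valued samples, then this holds on all samples.
\item If $a=b=d$ and $\vt_\psi=\vt_\varphi$ on all $(d+1)$-valued samples, then this holds on all samples.
\end{enumerate}
\end{Cor}

For $a=b=1$, the hypothesis is just $[T]$, by Lemma \ref{Lem_B}. We do not know whether $[T]$ alone suffices in higher dimensions. On the other hand, additional regularity of the following kind does not improve the numbers.

\begin{Pro}\label{Pro_sharp}
For all $a,b,d\in\NN$, none of the numbers $a+b$, $2d$ and $d+1$ in Corollary \ref{Cor_main} can be decreased, even if $\psi$ and $\varphi$ have the properties $[C]$, $[W]$ and $[Z]$.
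\end{Pro}

\begin{proof}
Let $N\geq2$ and $X:=\{1,\dots,N\}$, and normalize all weights to have sum one. For $I\subseteq X$, write $\lambda_I:=(\lambda(j))_{j\in I}$, and let $c_I\in\RR^I$ have all coordinates equal to $1/N$.

Suppose that $g:\RR^I\to\RR^I$ differs from the identity by a $\frac12$-Lipschitz map. By the contraction principle, $g$ is a homeomorphism of $\RR^I$. Moreover, $\ip{g(u)-g(u')}{u-u'}\geq\frac12\|u-u'\|^2$. Define $\psi(x,s):=(\bone_{\{x\}})_I-g^{-1}(s)$. Then $\psi_\lambda(s)=\lambda_I-g^{-1}(s)$, so $\psi$ has $[C]$, $[W]$ and $[Z]$, and $\vt_\psi(\lambda)=g(\lambda_I)$.

Next, we note that
\begin{equation}\label{far}
 \max_{j\leq N-1}|\lambda(j)-1/N|\geq N^{-2}\qquad\text{if $\lambda$ is $(N-1)$-valued.}
\end{equation}
This is clear if $\lambda(j)=0$ for some $j\leq N-1$. If $\lambda(N)=0$, it follows from $\sum_{j\leq N-1}(\lambda(j)-1/N)=1/N$.

For parts (i) and (ii) of the corollary, take $N:=a+b$, $I:=\{1,\dots,a\}$ and $J:=\{1\}\cup\{a+1,\dots,N-1\}$. The construction provides $\psi$ and $\varphi$ with
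\begin{align*}
 \vt_\psi(\lambda)&=\lambda_I+\tfrac12\big(N^{-2}-\|\lambda_I-c_I\|\big)e_1,\\
 \vt_\varphi(\lambda)&=\lambda_J+\tfrac12\|\lambda_J-c_J\|e_1+(0,1,\dots,1).
\end{align*}
Thus
\[
 \vt^{(1)}_\psi(\lambda)-\vt^{(1)}_\varphi(\lambda)
 =\tfrac12\big(N^{-2}-\|\lambda_I-c_I\|-\|\lambda_J-c_J\|\big).
\]
By \eqref{far}, this is nonpositive on the $(N-1)$-valued samples, but it is positive on the sample $(1,\dots,N)$. If $a=b$, we also have $\vt^{(j)}_\psi\leq1\leq\vt^{(j)}_\varphi$ for $j\geq2$.

For part (iii), take $N:=d+1$, $I:=\{1,\dots,d\}$, and
\[
 \vt_\psi(\lambda)=\lambda_I,\qquad
 \vt_\varphi(\lambda)=\lambda_I+\tfrac12\max\big(0,N^{-2}-\|\lambda_I-c_I\|\big)e_1 .
\]
By \eqref{far}, these agree on the $d$-valued samples, but they differ on $(1,\dots,N)$.
\end{proof}

Under $[W]$, the method also handles nonlinear inequalities, such as $\vt^{(1)}_\psi\leq h(\vt_\varphi)$ with an arbitrary continuous $h$.

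\begin{Thm}\label{Thm_nonlin}
Let $\psi$ and $\varphi$ have the property $[W]$, and let $H:\Theta\times\Xi\to\RR$ be continuous with no local maximum, strict or not. Then the supremum of $H(\vt_\psi(\lambda),\vt_\varphi(\lambda))$ over all weighted samples equals its supremum over the $(a+b)$-valued samples.
\end{Thm}

\begin{proof}
Let $\Delta$ be the simplex of normalized weights on an $n$-element subset of $X$. By Lemma \ref{Lem_basic}, $F:=(\vt_\psi,\vt_\varphi)$ is continuous on $\Delta$. Its level sets are described by \eqref{G}, so they are convex. By induction and the density of rational weights, it suffices to show that $H\circ F$ attains its maximum on $\partial\Delta$ whenever $n>a+b$.

Suppose not. Let $\mu$ be a maximizer and $z:=F(\mu)$. Then $z\notin F(\partial\Delta)$. Choose $z'$ with $H(z')>H(z)$, so close to $z$ that the segment $[z,z']$ misses $F(\partial\Delta)$. Note that $z'\notin F(\Delta)$.

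We use the notation of the proof of Lemma \ref{Lem_chord}, with $G$ the graph of $F$ and $\Gamma(v):=\{F(\nu(v))\}$. Since $z\notin F(\partial\Delta)$, the relation \eqref{disjoint} still holds. The map $v\mapsto F(\nu(v))-z$ is homotopic in $\RR^{a+b}\setminus\{0\}$ to the constant $z-z'$: first move $z$ to $z'$, and then move $\nu(v)$ to $\mu$, both along segments. Using this homotopy as the third line of \eqref{Phi}, we reach the same contradiction to Lemma \ref{Lem_BU}.
\end{proof}

\section{Comparison in the presence of nuisance parameters}

We turn to conditions that can be checked without solving the estimating equations. The first coordinates are the parameters of interest, and the others are nuisance parameters. Location--scale estimators, among others, do not exist for constant samples. We therefore require existence only when the support is large enough.

Write $\psi=(\psi^{(1)},\bar\psi)$, where $\bar\psi$ takes values in $\RR^{a-1}$, and put
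\[
 w(z,s,t):=\big(\bar\psi(z,s),\varphi(z,t)\big)\in\RR^{a+b-1}.
\]
Let $D$ be the set of those $(s,t)\in\Theta\times\Xi$ with $s_1=t_1$ for which the convex cone generated by $\{w(z,s,t):z\in X\}$ is a linear subspace. For $a=b=1$, this means that $\varphi(\cdot,t)$ takes both signs or vanishes identically. Thus assertions (ii) and (iii) below correspond to (III) and (IV).

\begin{Thm}\label{Thm_mult}
Let $\psi$ and $\varphi$ have the property $[C]$. Suppose that there is a nonempty finite set $Y\subseteq X$ such that both estimators exist for every weighted sample whose support contains $Y$. Then the following assertions are equivalent.
\begin{enumerate}[(i)]
\item The inequality
\begin{equation}\label{comp}
 \vt^{(1)}_\psi(\lambda)\leq\vt^{(1)}_\varphi(\lambda)
\end{equation}
holds for every sample $\lambda$ for which both sides exist.
\item \eqref{comp} holds for $\lambda=\bone_Y$, and, for all $(s,t)\in D$ and all $(a+b)$-valued weighted samples $\lambda$,
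\begin{equation}\label{impl}
 w_\lambda(s,t)=0\quad\Longrightarrow\quad\psi^{(1)}_\lambda(s)\leq0 .
\end{equation}
\item \eqref{comp} holds for $\lambda=\bone_Y$, and there are functions $p:D\to\RR^b$ and $q:D\to\RR^{a-1}$ such that
\begin{equation}\label{mult}
 \psi^{(1)}(z,s)\leq\ip{p(s,t)}{\varphi(z,t)}+\ip{q(s,t)}{\bar\psi(z,s)},\qquad z\in X,\ (s,t)\in D.
\end{equation}
\end{enumerate}
\end{Thm}

\begin{proof}
(i)$\Rightarrow$(ii). By rational approximation and Lemma \ref{Lem_basic}(iii), \eqref{comp} holds for all weighted samples whose support contains $Y$. Suppose that $(s,t)\in D$, $w_\lambda(s,t)=0$ and $\psi^{(1)}_\lambda(s)>0$. By the definition of $D$, there is a finitely supported $\kappa\geq0$ with $w_{\bone_Y+\kappa}(s,t)=0$.

Put $\mu:=\lambda+\varepsilon(\bone_Y+\kappa)$ with a small $\varepsilon>0$. Its support contains $Y$, and we have $\varphi_\mu(t)=0$ and $\psi_\mu(s)=\alpha e_1$ with $\alpha>0$. Lemma \ref{Lem_basic}(ii) gives $\vt_\varphi(\mu)=t$ and $\vt_\psi(\mu)\neq s$. Now \eqref{sign} yields
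\[
 \vt^{(1)}_\psi(\mu)>s_1=t_1=\vt^{(1)}_\varphi(\mu),
\]
a contradiction.

(ii)$\Rightarrow$(iii). Fix $(s,t)\in D$. By Carath\'eodory's theorem for cones, a nonnegative combination of the vectors $(\psi(z,s),\varphi(z,t))\in\RR^{a+b}$ is a nonnegative combination of at most $a+b$ of them. Hence \eqref{impl} holds for all weighted samples. Let $V$ be the subspace in the definition of $D$, and set
\[
 M(v):=\sup\{\psi^{(1)}_\lambda(s):\lambda\geq0\text{ finitely supported},\ w_\lambda(s,t)=v\},\qquad v\in V.
\]
The set on the right is nonempty. It is bounded above by $-\psi^{(1)}_\kappa(s)$, where $\kappa\geq0$ satisfies $w_\kappa(s,t)=-v$. Thus $M$ is finite, superadditive and positively homogeneous. By the Hahn--Banach theorem, there is a linear functional $\ell$ on $\RR^{a+b-1}$ with $\ell\geq M$ on $V$. Then $\psi^{(1)}(z,s)\leq\ell(w(z,s,t))$ for all $z$, which is \eqref{mult}.

(iii)$\Rightarrow$(i). Suppose that \eqref{comp} fails for $\lambda$. By Lemma \ref{Lem_basic}(iii), we may add a small multiple of $\bone_Y$ and assume that $\lambda$ is a weighted sample whose support contains $Y$. If $a=1$, the variable $\sigma$ and the conditions on it are to be omitted below.

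\emph{Step 1: localization.} For $\tau\in[0,1]$, let $\lambda_\tau:=(1-\tau)\bone_Y+\tau\lambda$. The functions $s(\tau):=\vt_\psi(\lambda_\tau)$ and $t(\tau):=\vt_\varphi(\lambda_\tau)$ are continuous. Let $\tau_0$ be the largest $\tau$ with $s_1(\tau)\leq t_1(\tau)$. Then $\tau_0<1$ and $s_1(\tau_0)=t_1(\tau_0)=:c$. Write $s(\tau_0)=(c,\sigma_0)$.

Choose $r>0$ such that $(c',\sigma)\in\Theta$ whenever $|c'-c|\leq r$ and $\|\sigma-\sigma_0\|\leq r$. By \eqref{sign}, the inequality
\[
 \ip{\bar\psi_{\lambda_\tau}(c',\sigma)}{\sigma_0-\sigma}>0\qquad\text{for all $\sigma$ with }\|\sigma-\sigma_0\|=r
\]
holds for $(\tau,c')=(\tau_0,c)$. By $[C]$ and compactness, there is $\delta\in(0,r]$ such that it holds whenever $|\tau-\tau_0|\leq\delta$ and $|c'-c|\leq\delta$.

Fix $\tau\in(\tau_0,1]$ with $\tau-\tau_0\leq\delta$ and $|t_1(\tau)-c|<\delta$. Put $\mu:=\lambda_\tau$, $s^*:=s(\tau)$ and $t^*:=t(\tau)$, so that $t^*_1<s^*_1$. Choose $\rho>0$ such that $\|t-t^*\|\leq\rho$ implies $t\in\Xi$, $|t_1-c|\leq\delta$ and $t_1<s_1^*$. On the compact convex set
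\[
 Q:=\{(\sigma,t):\|\sigma-\sigma_0\|\leq r,\ \|t-t^*\|\leq\rho\},
\]
with the notation $s:=(t_1,\sigma)$, we now have
\begin{align}
 \ip{\bar\psi_\mu(s)}{\sigma_0-\sigma}&>0\quad\text{if }\|\sigma-\sigma_0\|=r,\label{Q1}\\
 \ip{\varphi_\mu(t)}{t^*-t}&>0\quad\text{if }\|t-t^*\|=\rho,\label{Q2}\\
 \ip{\psi_\mu(s)}{s^*-s}&>0\quad\text{everywhere on }Q.\label{Q3}
\end{align}

\emph{Step 2: perturbation.} The functions $f_z(\sigma,t):=(\psi(z,s),\varphi(z,t))$, $z\in X$, belong to the separable space $C(Q,\RR^{a+b})$. Choose $z_1,z_2,\ldots\in X$, with repetitions allowed, such that the functions $f_{z_k}$ are dense in $\{f_z:z\in X\}$. Define
\[
 \widetilde f:=f_\mu+\sum_{k=1}^\infty\varepsilon_kf_{z_k},
\]
where all $\varepsilon_k$ are positive. We take $\sum_k\varepsilon_k\|f_{z_k}\|_\infty$ so small that \eqref{Q1}--\eqref{Q3} remain valid with $\widetilde f$ in place of $f_\mu=(\psi_\mu,\varphi_\mu)$. Write $\widetilde f=(\widetilde f^{(1)},\widetilde w)$.

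Let $P$ be the nearest-point projection onto $Q$. By Brouwer's theorem, the map $\xi\mapsto P(\xi+\widetilde w(\xi))$ has a fixed point $\xi=(\sigma,t)\in Q$. It satisfies $\ip{\widetilde w(\xi)}{\xi'-\xi}\leq0$ for all $\xi'\in Q$. Taking $\xi'=(\sigma_0,t)$ and $\xi'=(\sigma,t^*)$, we see from \eqref{Q1} and \eqref{Q2} that $\xi$ is an interior point of $Q$. Hence $\widetilde w(\xi)=0$. Then \eqref{Q3} and $t_1<s^*_1$ give $\widetilde f^{(1)}(\xi)>0$.

\emph{Step 3: the corresponding pair $(s,t)$ belongs to $D$.} Let $V$ be the linear span of the vectors $w(z,s,t)$, $z\in X$. If the convex cone they generate were not $V$, some nonzero linear functional $\ell$ on $V$ would be nonnegative on all of them. Since $\widetilde w(\xi)=0$ and $\varepsilon_k>0$, we would get $\ell(w(z_k,s,t))=0$ for all $k$. By density, $\ell(w(z,s,t))=0$ for all $z\in X$, so $\ell=0$, a contradiction.

Thus \eqref{mult} is available at $(s,t)$. Summing it with the weights $\mu(z)$ and $\varepsilon_k$, and using $\widetilde w(\xi)=0$, we obtain $\widetilde f^{(1)}(\xi)\leq0$. This contradicts Step 2.
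\end{proof}

\section{Comparison and equality of real-valued generalized $\psi$-estimators}

For a real parameter, continuity can be dropped from the pointwise conditions as well. In this section, $\Theta=\Xi$ is an open interval. As in \cite{BPcomp}, for $\psi$ with the property $[T]$, let
\[
 \Theta_\psi:=\{t\in\Theta:\vt_\psi(x)<t<\vt_\psi(y)\text{ for some }x,y\in X\}.
\]
The functions $\psi(z,\cdot)$ need not have one-sided limits, but suitable ratios do. For each $t\in\Theta_\psi$, fix $y_t\in X$ with $\vt_\psi(y_t)>t$, and put
\[
 \psi^+(z,t):=\lim_{s\downarrow t}\frac{\psi(z,s)}{\psi(y_t,s)},\qquad z\in X.
\]

\begin{Lem}\label{Lem_plus}
Let $\psi$ have the property $[T]$, and let $t\in\Theta_\psi$. Then $\psi^+(\cdot,t)$ is well defined, is finite, and takes both signs. Moreover, for every sample $\lambda$,
\[
 \vt_\psi(\lambda)\leq t\quad\Longleftrightarrow\quad\psi^+_\lambda(t)\leq0 .
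\]
\end{Lem}

\begin{proof}
The ratio $R_{x,y}(s):=-\psi(x,s)/\psi(y,s)$ is positive and nondecreasing on $(\vt_\psi(x),\vt_\psi(y))$, as was shown in \cite{BPex}. Indeed, suppose that $s<s'$ and $R_{x,y}(s)>m/k>R_{x,y}(s')$ with $k,m\in\NN$. Then $k\psi(x,\cdot)+m\psi(y,\cdot)$ is negative at $s$ and positive at $s'$, contrary to $[T]$.

Let $y:=y_t$, and fix $x$ with $\vt_\psi(x)<t$. If $\vt_\psi(z)\leq t$, then $\psi^+(z,t)=-R_{z,y}(t+)$ exists and is finite. If $\vt_\psi(z)>t$, the same is true of $\psi^+(z,t)=R_{x,y}(t+)/R_{x,z}(t+)$, because $R_{x,z}(t+)\geq R_{x,z}(t)>0$. Further, $\psi^+(y,t)=1$ and $\psi^+(x,t)\leq-R_{x,y}(t)<0$.

If $\vt_\psi(\lambda)\leq t$, then $\psi_\lambda(s)<0$ for $s>t$, so $\psi^+_\lambda(t)\leq0$. If $\vt_\psi(\lambda)>t$, then Lemma \ref{Lem_basic}(iii) gives $\vt_\psi(k\lambda+\bone_{\{x\}})>t$ for large $k\in\NN$. Hence $k\psi^+_\lambda(t)+\psi^+(x,t)\geq0$, and so $\psi^+_\lambda(t)>0$.
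\end{proof}

In particular, another choice of $y_t$ only multiplies $\psi^+(\cdot,t)$ by a positive number. In the next proof, the choice of a rational ratio and the construction of $p$ are adapted from \cite{BPcomp}.

\begin{Thm}\label{Thm_real}
Let $\psi$ and $\varphi$ have the property $[T]$. Then the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\vt_\psi(\lambda)\leq\vt_\varphi(\lambda)$ for every sample $\lambda$.
\item $\vt_\psi(\lambda)\leq\vt_\varphi(\lambda)$ for every $2$-valued sample $\lambda$.
\item $\vt_\psi\leq\vt_\varphi$ on $X$, and, for each $x,y\in X$, the inequality
\begin{equation}\label{det}
 \psi(x,t)\varphi(y,t)\leq\psi(y,t)\varphi(x,t)
\end{equation}
holds for all but countably many $t$ with $\vt_\varphi(x)<t<\vt_\varphi(y)$.
\item $\vt_\psi\leq\vt_\varphi$ on $X$, and there is a function $p:\Theta_\psi\cap\Theta_\varphi\to(0,\infty)$ such that
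\[
 \psi^+(z,t)\leq p(t)\varphi^+(z,t),\qquad z\in X,\ t\in\Theta_\psi\cap\Theta_\varphi.
\]
\end{enumerate}
If these assertions hold and $\psi$ or $\varphi$ has $[Z]$, then there are no exceptional points in (iii).
\end{Thm}

\begin{proof}
(i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Single observations are $2$-valued samples, so $\vt_\psi\leq\vt_\varphi$ on $X$. Suppose that \eqref{det} fails at some $t$ with $\vt_\varphi(x)<t<\vt_\varphi(y)$. Since $\psi(x,t)<0$ and $\varphi(x,t)<0<\varphi(y,t)$, this forces $\psi(y,t)>0$. Hence there are $k,m\in\NN$ with
\[
 -\frac{\psi(x,t)}{\psi(y,t)}<\frac mk<-\frac{\varphi(x,t)}{\varphi(y,t)} .
\]
For $\lambda:=k\bone_{\{x\}}+m\bone_{\{y\}}$, this says that $\varphi_\lambda(t)<0<\psi_\lambda(t)$. Therefore $\vt_\varphi(\lambda)\leq t\leq\vt_\psi(\lambda)$, and (ii) gives $t=\vt_\psi(\lambda)=\vt_\varphi(\lambda)$. For given $x$ and $y$, there are only countably many such $\lambda$, hence only countably many such $t$. There are none if $\psi$ or $\varphi$ has $[Z]$, since $\psi_\lambda(t)$ and $\varphi_\lambda(t)$ are both nonzero.

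(iii)$\Rightarrow$(iv). Fix $t\in\Theta_\psi\cap\Theta_\varphi$, and let $\varphi^+(x,t)<0<\varphi^+(y,t)$. By Lemma \ref{Lem_plus}, such $x$ and $y$ exist and satisfy $\vt_\varphi(x)\leq t<\vt_\varphi(y)$. Apply \eqref{det} at nonexceptional points $s\downarrow t$, and divide by the positive denominators in the definitions of $\psi^+$ and $\varphi^+$. In the limit, we get
\[
 \frac{\psi^+(y,t)}{\varphi^+(y,t)}\leq\frac{\psi^+(x,t)}{\varphi^+(x,t)} .
\]
Let $p(t)$ be the supremum of the left-hand side over all such $y$. It is finite, and the required inequality holds whenever $\varphi^+(z,t)\neq0$. If $\varphi^+(z,t)=0$, then $\vt_\psi(z)\leq\vt_\varphi(z)\leq t$, so $\psi^+(z,t)\leq0$. Finally, some $y$ satisfies $t<\vt_\psi(y)\leq\vt_\varphi(y)$. Both $\psi^+(y,t)$ and $\varphi^+(y,t)$ are then positive, so $p(t)>0$.

(iv)$\Rightarrow$(i). Suppose that $\vt_\varphi(\lambda)<t<\vt_\psi(\lambda)$. By \eqref{mean}, there are $x,y\in X$ with
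\[
 \vt_\psi(x)\leq\vt_\varphi(x)<t<\vt_\psi(y)\leq\vt_\varphi(y).
\]
Thus $t\in\Theta_\psi\cap\Theta_\varphi$, and Lemma \ref{Lem_plus} gives the contradiction $0<\psi^+_\lambda(t)\leq p(t)\varphi^+_\lambda(t)\leq0$.
\end{proof}

This also frees the equality theorem \cite[Theorem 3.5]{BPcomp} from its assumptions on roots.

\begin{Cor}
Let $\psi$ and $\varphi$ have the property $[T]$. Then $\vt_\psi=\vt_\varphi$ on all samples if and only if $\vt_\psi=\vt_\varphi$ on $X$ and there is a function $p:\Theta_\varphi\to(0,\infty)$ with $\psi^+(z,t)=p(t)\varphi^+(z,t)$ for all $z\in X$ and $t\in\Theta_\varphi$.
\end{Cor}

\begin{proof}
Under either condition, $\Theta_\psi=\Theta_\varphi$. Sufficiency follows by applying Theorem \ref{Thm_real} in both directions. For necessity, the same theorem gives positive functions $p$ and $q$ with $\varphi^+\leq q\psi^+\leq qp\varphi^+$. Since $\varphi^+(\cdot,t)$ takes both signs, $qp=1$, and equality holds throughout.
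\end{proof}

\section{Examples}

The first example shows that, without $[Z]$, the pointwise inequalities in (III) and (IV) can fail at every $t$, even for equal estimators.

\begin{Ex}[Estimating functions with jumps]\label{Ex_fail}
Let $X:=\{(x,c)\in\RR^2:x\neq c\}$, $\Theta:=\RR$, and
\begin{align*}
 \psi((x,c),t)&:=x-t+\bone_{\{t\leq c\}}-\bone_{\{x<c\}},\\
 \varphi((x,c),t)&:=x-t+\bone_{\{t<c\}}-\bone_{\{x<c\}}.
\end{align*}
Both functions vanish at $t=x$. They decrease strictly in $t$ from $\infty$ to $-\infty$, so they have $[W]$. The sums $\psi_\lambda$ and $\varphi_\lambda$ differ at only finitely many points, hence $\vt_\psi=\vt_\varphi$.

Given any $t$, let $z:=(t-1,t)$ and $z':=(t+1,t+2)$. Then
\[
 \psi(z,t)=-1,\qquad\varphi(z,t)=-2,\qquad\psi(z',t)=\varphi(z',t)=1 .
\]
The inequality in (III) would read $-1\leq-2$, and (IV) would require $1\leq p(t)\leq1/2$.
\proofend
\end{Ex}

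In the second example, both estimators involve a nuisance parameter.

\begin{Ex}[Logistic distribution]\label{Ex_log}
Let $x_1,\dots,x_n\in\RR$ be not all equal, with mean $\bar x$, and put $\widehat\sigma:=\big(\frac1n\sum_i(x_i-\bar x)^2\big)^{1/2}$. Let $\widehat\beta$ be the maximum likelihood estimator of the scale $\beta$ of a logistic distribution whose location $m$ is also unknown. Put $h(u):=\tanh(u/2)$, and let $r\approx1.5434$ be the positive solution of $rh(r)=1$. We show that
\begin{equation}\label{log}
 \widehat\beta\leq\widehat\sigma/r ,
\end{equation}
and that the constant is the best possible.

Let $X:=\RR$ and $\Theta:=\Xi:=(0,\infty)\times\RR$. With $y:=s_1x-s_2$ and $u:=t_1x-t_2$, define
\[
 \psi(x,s):=\Big(\frac{r^2}{s_1}-xy,\ y\Big),\qquad
 \varphi(x,t):=\Big(\frac1{t_1}-xh(u),\ h(u)\Big).
\]
These are the gradients of $r^2\ln s_1-y^2/2$ and of $\ln t_1-2\ln(2\cosh(u/2))$. The latter is the logistic log-likelihood in the parameter $t=(1/\beta,m/\beta)$.

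If a weighted sample has at least two distinct values, the weighted sums of these two functions are strictly concave and have compact superlevel sets. Hence both estimators exist. For the sample $(x_1,\dots,x_n)$, we have $\vt^{(1)}_\psi=r/\widehat\sigma$ and $\vt^{(1)}_\varphi=1/\widehat\beta$. For $Y:=\{-1,1\}$, both estimators based on $\bone_Y$ equal $(r,0)$, so equality holds in \eqref{log} for this sample. By Theorem \ref{Thm_mult}, it remains to verify \eqref{mult}.

Let $s_1=t_1=c$ and $v:=s_2-t_2$, so that $u=y+v$. For $k>0$, the function $h_k(u):=\max(-k,\min(u,k))$ is bounded by $k$ and is $1$-Lipschitz. Therefore
\[
 yh_k(u)\leq\begin{cases}
 k|y|\leq rh_k(r)+\dfrac{k}{2r}(y^2-r^2)&\text{if }k\leq r,\\[2mm]
 yh_k(v)+y^2=rh_k(r)+h_k(v)y+(y^2-r^2)&\text{if }k>r.
 \end{cases}
\]
We have $h(u)=\int_0^\infty h_k(u)(-h''(k))\,\mathrm{d}k$, where $-h''$ is positive and integrable on $(0,\infty)$. Integrating the above bounds and using $rh(r)=1$, we get
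\[
 yh(u)\leq1+\alpha y+\gamma(y^2-r^2),
\]
where $\alpha\in\RR$ and $\gamma>0$ do not depend on $x$. Since $r^2-y^2=c\psi^{(1)}+s_2\psi^{(2)}$ and $1-yh(u)=c\varphi^{(1)}+s_2\varphi^{(2)}$, this is the same as
\[
 \gamma c\,\psi^{(1)}(x,s)\leq c\,\varphi^{(1)}(x,t)+s_2\,\varphi^{(2)}(x,t)+(\alpha-\gamma s_2)\,\psi^{(2)}(x,s).
\]
Dividing by $\gamma c$ gives \eqref{mult}, and \eqref{log} follows.
\proofend
\end{Ex}

\end{document}
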